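\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=70pt]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Mn}{M${}^\natural$}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}
\title{Recognizing Hidden Joint Winner Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iwamasa, Murota, and \v{Z}ivn\'y proved that the cost tables of a binary valued constraint satisfaction problem are \Mn-convex completable exactly when they have the joint winner property (JWP) and are Z-free.
These properties can be hidden by shifting costs between binary and unary terms.
Hirai, Iwamasa, Murota, and \v{Z}ivn\'y detected hidden completability for finite costs in $O(n^4)$ time, where $n$ is the sum of the domain sizes.
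We detect it in $O(n^2\log n)$ time and allow infinite costs.
We also remove Z-freeness: within the same bound we decide whether some shift of an instance has the JWP, find such a shift, and minimize the instance.
\end{abstract}

\section{Introduction}
A binary \emph{valued constraint satisfaction problem (VCSP)} asks for a minimizer of a sum of unary and binary cost functions of $r$ variables with finite domains.
The problem is NP-hard, but Cooper--\v{Z}ivn\'y~\cite{CZ11} solved it in polynomial time under a condition on triples of binary costs, the \emph{joint winner property (JWP)}.
Iwamasa--Murota--\v{Z}ivn\'y~\cite{IMZ} connected this result with discrete convex analysis.
Their main theorem says that the binary costs extend to the coefficients of a quadratic \Mn-convex function if and only if they have the JWP and a further property called \emph{Z-freeness}.

That theorem concerns the cost tables as they are written.
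Moving a constant from a row of a binary table into a unary cost does not change the objective function, but it usually destroys the JWP.
We call a combination of such moves a \emph{shift}.
Hirai--Iwamasa--Murota--\v{Z}ivn\'y~\cite{HIMZ} studied the finite-valued instances that have a completable shift, under the name \emph{quadratic M${}_2$-representable}.
They recognized and minimized these in $O(n^4)$ time, where $n$ is the sum of the domain sizes.
To our knowledge this is the strongest earlier result in this direction.
It does not cover infinite costs, which are allowed in~\cite{CZ11,IMZ} and are needed for constraints such as \textsc{AllDifferent}.
Nor does it cover all shifts of JWP instances, because the reduction to the Z-free case in~\cite{CZ11} changes the function and starts from tables that already have the JWP.

We obtain the following results for costs in $\R\cup\{+\infty\}$ (Theorem~\ref{thm:main}).
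\begin{itemize}
\item In $O(n^2\log n)$ time we find an \Mn-convex completable shift and its completion, or decide that there is none.
\item In the same time we find a shift with the JWP, or decide that there is none. Even for finite costs, the class so recognized is strictly larger than the union of the classes of~\cite{CZ11} and~\cite{HIMZ}.
\item In the same time we minimize every instance of this class.
\end{itemize}
If no domain contains more than half of the values, the tables have $\Theta(n^2)$ entries, so the bound is within a logarithmic factor of the input size.

We take from~\cite{CZ11} the use of threshold graphs and the final flow computation.
We take from~\cite{HIMZ} the plan of first finding a family of sets up to an equivalence and then making it laminar.
We carry out both phases differently, by a greedy procedure and by graph realization.
A new preliminary phase locates the violations of Z-freeness without knowing the shift.

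\paragraph{Notations.}
We write $\overline{\R}:=\R\cup\{+\infty\}$, with $0\cdot(+\infty)=0$, and $1_S$ for the indicator function of a set $S$.
A family of sets is \emph{laminar} if any two members are disjoint or nested.
Arithmetic operations and comparisons take unit time.

\section{Preliminaries}
\paragraph{Joint Winner Property.}
Let $D_1,\dots,D_r$ be disjoint nonempty \emph{domains}, let $U$ be their union, and let $n:=|U|$.
Elements of $U$ are \emph{values}, and a \emph{pair} consists of two values from different domains.
A \emph{table} $c$ assigns $c(a,b)=c(b,a)\in\overline{\R}$ to every pair, and $c_{ij}$ is its restriction to $D_i\times D_j$.
Given also unary costs $c_i:D_i\to\R$, we wish to minimize
\begin{align}\label{eq:f}
f(x)=\sum_i c_i(x_i)+\sum_{i<j}c(x_i,x_j)\qquad(x\in D_1\times\dots\times D_r).
\end{align}
The table has the \emph{JWP} if $c(a,b)\ge\min\{c(a,u),c(b,u)\}$ whenever $a,b,u$ lie in three different domains.
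It is \emph{Z-free} if the minimum of every $2\times2$ submatrix of every $c_{ij}$ is attained at least twice.

For $\alpha\in(0,+\infty]$, the \emph{threshold graph} $G_\alpha(c)$ on $U$ has the pairs with $c(a,b)\ge\alpha$ as edges.
In a graph whose edges are pairs we ignore isolated vertices, and we call a component \emph{complete} if all its pairs are edges.

\paragraph{\Mn-Convex Completion.}
A table is \emph{\Mn-convex completable}, or just \emph{completable}, if it can be extended to all two-element subsets of $U$ so that $\sum_{\{a,b\}}c(a,b)z_az_b$ is \Mn-convex on $\{0,1\}^U$.
We use \Mn-convexity only through the next theorem.

\begin{thm}[{\cite[Lemma 2 and Theorem 5]{IMZ}}]\label{thm:IMZ}
An extension gives an \Mn-convex function if and only if it is nonnegative and satisfies $c(a,b)\ge\min\{c(a,u),c(b,u)\}$ for all distinct $a,b,u\in U$.
A nonnegative table is completable if and only if it has the JWP and is Z-free.
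\end{thm}

\paragraph{Shifts.}
A table $c'$ is a \emph{shift} of $c$, written $c'\simeq c$, if there are functions $\pi_{ij}:D_i\to\R$ with
\[
c'(a,b)=c(a,b)-\pi_{ij}(a)-\pi_{ji}(b)\qquad(i\ne j,\ a\in D_i,\ b\in D_j).
\]
Replacing $c$ by $c'$ and $c_i$ by $c_i+\sum_j\pi_{ij}$ preserves $f$; these are the cost transfers of soft arc consistency~\cite{CS04}.
A \emph{square} $(a,a';b,b')$ consists of distinct $a,a'\in D_i$ and distinct $b,b'\in D_j$ with $i\neq j$.
Unless both $+\infty$ and $-\infty$ occur on the right, put
\[
\Delta_c(a,a';b,b'):=c(a,b)-c(a,b')-c(a',b)+c(a',b').
\]
Shifts preserve $\Delta_c$, and finite tables with the same $\Delta_c$ are shifts of each other.
Thus, for finite $f$, the shifts give all expressions of $f$ in the form~\eqref{eq:f}.

For a family $\cL$ of subsets of $U$ with weights $w_S\in(0,+\infty)$, let $h_\cL(a,b):=\sum_{S\in\cL}w_S1_S(a)1_S(b)$. Then
\begin{align}\label{eq:delta}
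\Delta_{h_\cL}(a,a';b,b')=\sum_{S\in\cL}w_S\,(1_S(a)-1_S(a'))\,(1_S(b)-1_S(b')).
\end{align}
If $\cL$ is laminar, there is \emph{no cancellation} in~\eqref{eq:delta}: all nonzero terms have the same sign.
Indeed, a set separating $\{a,b\}$ from $\{a',b'\}$ and a set separating $\{a,b'\}$ from $\{a',b\}$ are neither disjoint nor nested.

\paragraph{Network Matrices.}
Let $G$ be a digraph with a spanning tree $T$.
Its \emph{network matrix} has a row for each arc of $T$.
For each other arc it has a column, the signed incidence vector of the path in $T$ from the tail to the head of that arc.
This matrix and the space of circulations of $G$ determine each other.

\begin{thm}\label{thm:net}
\begin{enumerate}
\item[(a)] Network matrices are totally unimodular (see~\cite{Sch}).
\item[(b)] Given a matrix with $m$ rows and $k$ nonzero entries, one can decide whether it is a network matrix, and if so find $G$ and $T$, in $O(k+m\log m)$ time.
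\item[(c)] A 2-connected graph has a tree-decomposition in which adjacent bags share two vertices and each torso is a cycle or is 3-connected. It can be found in linear time~\cite{Tut,HT}.
\item[(d)] A simple 3-connected graph is determined by the edge sets of its cycles, up to isolated vertices and the names of vertices~\cite{Whi}.
\end{enumerate}
\end{thm}
Part (b) is a weak form of the almost linear bound of Fujishige~\cite{Fuj} and Bixby--Wagner~\cite{BW} for realizing the support; the directions are then found by a graph search~\cite{BC}.
In (c), the \emph{torso} of a bag is the simple graph induced on it, with the two vertices shared with each adjacent bag joined by an edge.

\section{\Mn-Convexity in Hidden Joint Winner Property}
Our main result is the following. All proofs are given in Section~\ref{sec:proofs}.

\begin{thm}\label{thm:main}
Let $f$ be given in the form~\eqref{eq:f}, with binary costs in $\overline{\R}$.
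Each of the following can be done in $O(n^2\log n)$ time.
\begin{enumerate}
\item[(i)] Find an \Mn-convex completable shift of $c$ and its completion, or decide that none exists.
\item[(ii)] Find a shift of $c$ that has the JWP, or decide that none exists.
\item[(iii)] Minimize $f$, provided that a shift as in {\rm(i)} or {\rm(ii)} exists.
\end{enumerate}
\end{thm}

\paragraph{Models.}
A \emph{model} of $c$ is a triple $(\cL,\cK,\nu)$ such that:
\begin{itemize}
\item $\cL$ is a laminar family on $U$ with finite positive weights.
\item $\cK$ is a family of disjoint subsets of $U$, the \emph{clusters}. Each cluster meets at least two domains, and is contained in or disjoint from each member of $\cL$.
\item $\nu$ is a nonnegative table that vanishes except on \emph{cluster pairs}, that is, pairs inside a cluster. It equals $+\infty$ on all pairs of any cluster meeting three or more domains.
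\item $c\simeq h_\cL+\nu$.
\end{itemize}
By merging repeated sets we may assume $|\cL|\le2n$.
A cluster is \emph{hard} if $\nu=+\infty$ on all its pairs, and \emph{soft} otherwise.
A soft cluster is a \emph{Z-block} if the bipartite graph of its pairs with $\nu>0$ spans it and is connected but not complete.

\begin{lem}\label{lem:model}
\begin{enumerate}
\item[(a)] For every model, $h_\cL+\nu$ has the JWP, and each non-complete component of each of its threshold graphs lies in a soft cluster. If all clusters are hard, then $h_\cL+\nu$ is completable.
\item[(b)] A nonnegative table $c$ with the JWP equals $h_\cL+\nu$ for a model in which every soft cluster is a Z-block and is a non-complete component of some $G_\alpha(c)$. If $c$ is completable, then all clusters of this model are hard.
\end{enumerate}
\end{lem}
Adding a constant to a table is a shift.
Hence (ii) amounts to finding a model, and (i) to finding a model with only hard clusters.

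\paragraph{Twins and Pockets.}
Values $a,a'\in D_i$ are \emph{twins on} $W\subseteq U\setminus D_i$ if for each $k$ there is $\gamma_k\in\R$ with $c(a,b)=c(a',b)+\gamma_k$ for all $b\in W\cap D_k$.
They are \emph{twins off} $W$ if they are twins on $U\setminus(D_i\cup W)$, and \emph{twins} if they are twins on $U\setminus D_i$.
These are equivalence relations, and shifts preserve them.
Let $\cY_{ji}$ be the partition of $D_j$ into classes of twins off $D_i$.

The \emph{interaction graph} joins variables $i$ and $j$ if $c_{ij}\not\simeq0$.
A table is \emph{reduced} if $r\ge3$, the interaction graph is connected, and no two distinct values are twins.
Let $i$ be a leaf of the interaction graph of a reduced table, with neighbour $j$.
A \emph{pocket} of $i$ is a set $D_i\cup Y$ such that
\begin{itemize}
\item $|Y|\ge2$ and $Y$ is contained in one class of $\cY_{ji}$;
\item $D_j\setminus Y$ is a class of twins on $D_i$, and $c$ is finite on $D_i\times(D_j\setminus Y)$.
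\end{itemize}
Different models of one table can have different clusters.
The next lemma provides a model whose clusters we can compute.

\begin{lem}\label{lem:normal}
Let $c$ be reduced, and select one pocket for each leaf that has a pocket.
If $c$ has a model, then it has one with the following properties.
The selected pocket of a leaf $i$ is a cluster, and no other cluster meets $D_i$.
Every remaining cluster is hard or is a Z-block containing no whole domain.
\end{lem}

\paragraph{Laminarization.}
Let $\Pi$ be a partition of $U$.
Sets $F$ and $S$ are \emph{$\Pi$-equivalent} if one of the two functions $1_F-1_S$ and $1_F+1_S$ is constant on every part.
For the partition into domains we just say \emph{equivalent}.
By~\eqref{eq:delta}, replacing sets by equivalent ones changes $h_\cL$ by a shift.
A list of sets is \emph{$\Pi$-laminarizable} if it can be made laminar by replacing each member with a $\Pi$-equivalent set.
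This notion is due to~\cite{HIMZ}, where the problem in (b) below is solved in $O(n^4)$ time.

\begin{lem}\label{lem:lam}
Let $\cF$ be a $\Pi$-laminarizable list of $m\le2n$ weighted sets.
\begin{enumerate}
\item[(a)] After $O(mn+n\log n)$ preprocessing time, $\Delta_{h_\cF}(a,a';b,b')$ can be evaluated in constant time whenever $a,a'$ lie in one part and $b,b'$ lie in one part.
\item[(b)] A laminar list of $\Pi$-equivalent sets can be found in $O(n^2)$ time.
\end{enumerate}
\end{lem}

\section{Algorithm}
The algorithm finds the clusters in Steps 1 and 2, the laminar family in Steps 3 and 4, and the shift in Step 5.
It answers ``no'' if an instruction cannot be carried out or if the time bound proved below is exceeded.
It also answers ``no'' if the result is not a model or, for problem (i), has a soft cluster.

\begin{description}
\item[Step 1 (for (ii) only):]
Keep one value from each class of twins, and split the instance into the connected components of the interaction graph.
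A component with one variable has the empty model.
A component with two variables has a model with a single cluster containing both domains.
Apply Steps 2--5 to each other component, which is reduced.
Afterwards take the union of the models and reinsert each deleted value as a copy of its twin.

\item[Step 2:]
Mark every pair of infinite cost.
For (ii), also select and mark one pocket for each leaf that has one, and do the following for every edge $\{i,j\}$ of the interaction graph.
Name its ends so that $j$ is not a leaf, and skip it if $i$ has a pocket, $|D_i|=1$, or $|\cY_{ji}|=1$.
\begin{description}
\item[Step 2-1:]
Take $s_1,s_2$ from different classes of $\cY_{ji}$.
Take distinct $t_1,t_2\in D_i$ and a set $W$ of at most two values on which they are not twins.
Start with $I:=\{t_1,t_2\}$.
For each $Y\in\cY_{ji}$ meeting $W$, add to $I$ one value of $D_i$ that is not a twin of $t_1$ off $Y$, if there is one.
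\item[Step 2-2:]
For $t\in I$, $s\in\{s_1,s_2\}$, and $\alpha\in(-c(t,s),+\infty]$, let $\Gamma^{ts}_\alpha$ be the graph of the pairs $(a,b)\in D_i\times D_j$ for which $c(a,s)$ and $c(t,b)$ are finite and
\[
c(a,b)-c(a,s)-c(t,b)\ge\alpha .
\]
Mark the vertex set of each non-complete component of these graphs that meets only one class of $\cY_{ji}$.
\end{description}
Merge intersecting marked sets until they are disjoint, and call the resulting family $\cK$.

\item[Step 3:]
During this step, set $c:=+\infty$ on the cluster pairs of $\cK$, and keep only one representative of each nonempty $K\cap D_i$ $(K\in\cK)$.
Start with an empty list $\cF$, and let $\rho$ always denote $c-h_\cF$.
Go through the squares $(a,a';b,b')$ that contain no cluster pair and in which $a$ and $b$ are each among the first three values of their domains.
While $\Delta_\rho(a,a';b,b')\ne0$, do the following.
\begin{description}
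\item[Step 3-1:]
Take any assignment $x$ using $a'$ and $b'$; its cost may be infinite.
For distinct values $u\in D_k$ and $v\in D_l$ not used by $x$, define $Q(u,v):=\Delta_\rho(u,x_k;v,x_l)$ if $k\ne l$, and $Q(u,v):=+\infty$ if $k=l$.
Set $\sigma(a):=1$, $\sigma(b):=\operatorname{sgn}Q(a,b)$, and $(p,q):=(a,b)$.
\item[Step 3-2:]
Process the other values $u$ not used by $x$ one by one.
If $\sigma(p)Q(p,u)$ and $\sigma(q)Q(q,u)$ are nonzero and have the same sign, let $\sigma(u)$ be that sign, and replace $p,q$ by two of $p,q,u$ for which $|Q|$ is smallest.
Otherwise set $\sigma(u):=0$.
\item[Step 3-3:]
Append to $\cF$, with weight $|Q(p,q)|$, a set $F$ such that $1_F(u)-1_F(x_k)=\sigma(u)$ for all $k$ and all $u\in D_k\setminus\{x_k\}$.
\end{description}
Finally, put each omitted value into the sets of $\cF$ that contain its representative.

\item[Step 4:]
Let $\Pi$ be the finest partition of $U$ in which every domain and every cluster lies in one part.
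Replace each $F\in\cF$ by a set $F'$ such that $1_{F'}-1_F$ is constant on each domain and $1_{F'}$ is constant on each cluster.
Apply Lemma~\ref{lem:lam}(b) to obtain a weighted laminar family $\widehat\cL$.

\item[Step 5:]
Find a shift $\widehat\nu$ of $c-h_{\widehat\cL}$ that is nonnegative and vanishes except on cluster pairs.
Output $(\widehat\cL,\cK,\widehat\nu)$.
\end{description}

Correctness rests on two lemmas.

\begin{lem}\label{lem:clusters}
If $c$ is reduced and has a model, then Step 2 for {\rm(ii)} returns the clusters of the model in Lemma~\ref{lem:normal}.
\end{lem}

\begin{lem}\label{lem:peel}
Suppose that $c$ has a model $(\cL,\cK,\nu)$, and run Steps 3--5 with this $\cK$.
Then $|\cF|\le|\cL|$, every member of $\cF$ is equivalent to a member of $\cL$, and the output is a model of $c$.
\end{lem}

For tables that already have the JWP and are Z-free, the earlier minimization bounds are $O(n^2\log n\log r)$~\cite{CZ12} and $O(nr^3+nr\log n+n^2)$~\cite{IMZ}.
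For small $r$ the latter is below our bound by a factor of $\log n$, but it involves no search for a shift.
Once a model is known, our minimization takes $O(n^2+nr\log n)$ time.

\begin{remark}
The class in (ii) is strictly larger than the earlier classes together.
Take a finite-valued model with $r\ge3$ that has a Z-block $\{1,2,3\}\cup\{1',2',3'\}$, where $\nu(k,l')$ is $0$ for $k=l$ and $1$ otherwise.
Subtracting a large constant from one $c_{ij}$ destroys the JWP.
No shift is completable either.
Indeed, run Step 3 on these six values with $\cK=\emptyset$, starting from the square $(2,1;2',1')$.
It returns $\{2,3,1'\}$ and then $\{2,1',3'\}$.
These sets cannot be made laminar by complementation, so Lemma~\ref{lem:peel} excludes a model without soft clusters.
\end{remark}

\begin{remark}
With infinite costs, shifts cannot be replaced in Theorem~\ref{thm:main} by arbitrary expressions of the same function, unless $\mathrm{P}=\mathrm{NP}$.
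Consider $g=y_1y_2+y_2y_3+y_3y_4-y_4y_1$ on $\{0,1\}^4$.
Its table is finite and reduced and has no leaves, so a model as in Lemma~\ref{lem:normal} would have no clusters.
Since there is no cancellation, the matrix $M$ in the proof of Lemma~\ref{lem:peel} would contain a signed 4-cycle of determinant $\pm2$.
Thus $g$ has no model.
Now add $g$, on new variables, to the $\{0,+\infty\}$-valued encoding of a 3-colouring instance.
The sum has an expression with the JWP exactly when it is identically $+\infty$, that is, when there is no colouring.
In that case it also has a completable expression.
\end{remark}

\section{Proofs}\label{sec:proofs}
For a cluster $K$ we abbreviate $K\cap D_i$ as $K_i$.

\paragraph{Proof of Lemma~\ref{lem:model}.}
(a) The formula for $h:=h_\cL$ makes sense for any two values.
By laminarity, the minimum of $h$ on any three values is attained at least twice.
Take $a,b,u$ in three domains.
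If no two share a cluster, then $\nu$ vanishes on them.
If all three do, then all three costs are infinite.
If only $a$ and $b$ do, then $h(a,u)=h(b,u)\le h(a,b)$, and $\nu$ raises only the last of these.
This proves the JWP.
If all clusters are hard, extend $\nu$ by $+\infty$ inside clusters and by $0$ elsewhere.
The same argument then applies to all triples, and Theorem~\ref{thm:IMZ} shows that we have a completion.

The components of $G_\alpha(h)$ are complete.
If a value of a cluster $K$ is incident with an edge of $G_\alpha(h)$, then the sets containing that edge contain $K$, so $K$ lies in that component.
Hence each component of $G_\alpha(h+\nu)$ is a component of $G_\alpha(h)$, is a hard cluster, or lies in a soft cluster.

(b) By the JWP, two neighbours of a vertex of $G_\alpha(c)$ are adjacent if they lie in different domains.
We first show that a component meeting three domains is complete.
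It has a vertex with neighbours in two domains, and hence a triangle.
Let $W$ be a maximal set containing this triangle in which all pairs are edges.
Suppose that $u\notin W$ is adjacent to $a\in W$.
Then $u$ is adjacent to every $b\in W$ outside the domains of $u$ and $a$.
Such a $b$ exists, and through it $u$ is adjacent to all values of $W$ in the domain of $a$.
This contradicts maximality, so $W$ is the whole component.

Let $\alpha_1<\alpha_2<\cdots$ be the positive entries of $c$, and let $\alpha_0:=0$.
The components of the graphs $G_{\alpha_k}(c)$ form a forest, in which the parent of a component at level $k>1$ is the component at level $k-1$ containing it.
Let $\cK$ consist of the components that are non-complete or have $\alpha_k=+\infty$, and have no proper ancestor of either kind.
Let $\cL$ consist of the components that are neither in $\cK$ nor below a member of $\cK$, with weight $\alpha_k-\alpha_{k-1}$ at level $k$.
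These components are complete, so $h_\cL=c$ except on cluster pairs.
On a cluster of level $k$ we have $h_\cL=\alpha_{k-1}\le c$, and $\nu:=c-h_\cL$ is positive exactly on the edges of $G_{\alpha_k}(c)$.
Thus each cluster is hard or is a Z-block.
If $c$ is completable, then all components are complete by Theorem~\ref{thm:IMZ}, so all clusters are hard.
\qed

\paragraph{Proof of Lemma~\ref{lem:normal}.}
We record some facts about any model of a reduced table.
The variables met by a hard cluster are pairwise adjacent.
A hard cluster contains at most one value of each domain, since two would be twins.
For a Z-block $B\subseteq D_i\cup D_j$ the following hold, also with $i$ and $j$ exchanged.
\begin{enumerate}
\item[(Z1)] $|B_i|\ge2$. The values of $B_i$ are twins off $B_j$ and have finite costs with all values outside $B$. Since they are not twins, $i$ and $j$ are adjacent.
\item[(Z2)] If all values of $D_i$ are twins off $D_j$, for instance if $D_i\subseteq B$, then $i$ is a leaf. Indeed, for $k\ne i,j$ the rows of $c_{ik}$ are then finite and differ by constants.
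\end{enumerate}

By Lemma~\ref{lem:model} there is a model whose soft clusters are all Z-blocks.
Choose one with the fewest values in Z-blocks.
Suppose that a Z-block $B\subseteq D_i\cup D_j$ contains $D_i$.
Then $i$ is a leaf, so $j$ is not, and $D_j\not\subseteq B$.
For $b\in D_j\setminus B$ the function $(h_\cL+\nu)(\cdot,b)$ is a finite constant on $D_i$.
So $D_j\setminus B$ lies in one class $C$ of twins on $D_i$.
If some $b\in B_j$ belonged to $C$, then $\nu(\cdot,b)$ would be a finite constant on $D_i$.
We could shift it to zero and remove $b$ from $B$.
Applying Lemma~\ref{lem:model}(a) and (b) to the result would give a model with fewer values in Z-blocks.
Hence $B_j=D_j\setminus C$, and $B$ is a pocket of $i$.
So only leaves with a selected pocket can have their domain inside a Z-block.

We now install the selected pockets one at a time.
They are disjoint.
To see this, suppose that pockets $D_i\cup Y$ and $D_{i'}\cup Y'$ of different leaves meet.
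Leaves are not adjacent, so there is $y\in Y\cap Y'$.
Any other $y'\in Y$ is a twin of $y$ on $D_{i'}$, and so lies in $Y'$.
Then $y,y'$ are also twins off $D_{i'}$, which is impossible in a reduced table.

Let $P=D_i\cup Y$ with $Y\subseteq D_j$ be the next pocket.
Every cluster meeting $D_i$ lies in $D_i\cup D_j$, because $i$ is a leaf.
We claim that no other cluster $K$ contains a value $y\in Y$.
By disjointness, $K$ is not a pocket installed earlier.
If $K$ is hard, then $c(y,u)=+\infty$ for some $u\in K\setminus(D_i\cup D_j)$.
The same then holds for all values of $Y$, so $Y\subseteq K$, contradicting $|K_j|\le1$.
If $K$ is a Z-block, take $y'\in K_j\setminus\{y\}$.
By (Z1) it is a twin of $y$ on $D_i$, so $y'\in Y$, and $y,y'$ are twins.
This proves the claim.

Delete the clusters meeting $D_i$ and set $\nu:=0$ on them.
Fix $y_0\in Y$.
Replace each $S\in\cL$ by $S\cup P$ if $y_0\in S$, and by $S\setminus P$ otherwise.
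Then add $P$ as a cluster.
The family remains laminar and splits no cluster.
For $k\ne i,j$, the relation $c_{jk}\simeq(h_\cL+\nu)_{jk}$ persists because the values of $Y$ are twins of $y_0$ on $D_k$.
Also $c_{ik}\simeq0\simeq(h_\cL)_{ik}$.
Finally $(h_\cL)_{ij}\simeq0$, and by the definition of a pocket $c_{ij}$ has a shift that is zero on $D_i\times(D_j\setminus Y)$ and nonnegative on $D_i\times Y$.
Taking this shift as $\nu_{ij}$ gives a model again.
After all pockets are installed, the model is as required.
\qed

\paragraph{Proof of Lemma~\ref{lem:lam}.}
Let $A_1,A_2,\dots$ be the parts of $\Pi$.
A \emph{realization} consists of a directed tree with arc set $\cF$, a map $\varphi$ from $U$ to its nodes, and signs $\varepsilon_k\in\{\pm1\}$, such that $1_F-\varepsilon_k1_{F^*}$ is constant on $A_k$ for all $F$ and $k$.
Here $F^*$ is the set of values mapped to the head side of the arc $F$.
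The realization is \emph{positive} if every $\varepsilon_k$ is $1$.
The tree of a laminar list $\Pi$-equivalent to $\cF$, suitably directed, is a positive realization.
Conversely, a positive realization gives such a list: choose a root and take, for each arc, the values on the side away from the root.

(a) Fix $o_k\in A_k$.
For $a\in A_k$ let $v_a:=(1_F(a)-1_F(o_k))_{F\in\cF}$.
A part with all $v_a=0$ can be mapped to any one node, with sign $1$, and we ignore such parts.
Form a matrix $N$ whose rows are $\cF$ and two new rows $e_k,e_k'$ for each part.
Identifying the new rows with unit vectors, let the columns be
\[
e_k-e_k',\qquad\text{and}\qquad v_a,\quad e_k+v_a,\quad e_k'+v_a\qquad(a\in A_k,\ v_a\ne0).
\]
In a positive realization, attach $e_k$ and $e_k'$ as pendant arcs entering $\varphi(o_k)$.
This shows that $N$ is the network matrix of a digraph $G^\circ$.
By Theorem~\ref{thm:net}(b), in $O(mn+n\log n)$ time we find some $(G,T)$ with network matrix $N$.

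Any such $(G,T)$ yields a realization.
Because of the column $e_k-e_k'$, the arcs $e_k,e_k'$ share a node $p_k$, which both enter or both leave.
Set $\varepsilon_k:=1$ in the first case and $\varepsilon_k:=-1$ in the second.
A path $v_a\ne0$ with $a\in A_k$ touches both arcs and contains neither, so it contains $p_k$.
Since $e_k+v_a$ is a path as well, $v_a$ starts at $p_k$ if $\varepsilon_k=1$ and ends at $p_k$ otherwise.
Let $\varphi(a)$ be its other end, and let $\varphi(a):=p_k$ if $v_a=0$.
Then $v_a(F)=\varepsilon_k(1_{F^*}(a)-1_{F^*}(o_k))$, so contracting all the arcs $e_k,e_k'$ gives a realization.

Give each arc $F$ length $w_F$ and tabulate all distances in the tree in $O(m^2)$ time.
The distance between $\varphi(a)$ and $\varphi(b)$ is $d(a,b)=\sum_Fw_F(1_{F^*}(a)-1_{F^*}(b))^2$.
For $a,a'\in A_k$ and $b,b'\in A_l$, equation~\eqref{eq:delta} gives
\[
\Delta_{h_\cF}(a,a';b,b')=\tfrac12\varepsilon_k\varepsilon_l\bigl(d(a,b')+d(a',b)-d(a,b)-d(a',b')\bigr).
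\]

(b) We change $G$, without changing its circulations, until all signs are $1$.
We may treat its 2-connected components separately and afterwards glue them at single nodes.
Compute the decomposition of Theorem~\ref{thm:net}(c) for each of them.
For any $a\in A_k$ with $v_a\ne0$, the arcs $e_k,e_k'$ and the four displayed columns form a $K_4$.
Its nodes lie in a unique bag, whose torso $R(k)$ must be 3-connected.

We claim that $R(k)=R(l)$ implies $\varepsilon_k=\varepsilon_l$.
Each edge of the torso that is missing from $G$ can be routed through the corresponding branch of the decomposition.
So $G$ contains a subdivision of $R(k)$.
We can choose it to contain the triangles $\{e_k,e_k',e_k-e_k'\}$ and $\{e_l,e_l',e_l-e_l'\}$ as unsubdivided edges, since no two of these six arcs are parallel.
In both $G$ and $G^\circ$, delete the arcs outside the subdivision and contract all but one arc of each subdivided edge.
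The two resulting digraphs have the same circulations, and the first is an orientation of $R(k)$.
By Theorem~\ref{thm:net}(d) they have the same underlying graph.
On each cycle their orientations agree everywhere or disagree everywhere.
Any two edges lie on a common cycle, so the two digraphs are equal or opposite.
In $G^\circ$, the arcs $e_k,e_k'$ have a common head, and so do $e_l,e_l'$.
The claim follows.

Root the decomposition.
Suppose that a bag shares the nodes $u,v$ with its parent.
\emph{Twisting} at this bag exchanges $u$ and $v$ in all arcs on the child side and reverses these arcs.
An arc joining $u$ and $v$ is unaffected, so it may be counted on either side.
Twisting preserves circulations: on each side a circulation has opposite excesses at $u$ and $v$ and zero excess elsewhere, and the two operations together preserve these excesses.
It changes $\varepsilon_k$ exactly when $R(k)$ belongs to this bag or to a descendant.
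At the root we may instead reverse all arcs.
By the claim, one pass from the root downwards makes all signs $1$.
Since $G$ has $O(n)$ arcs, this takes $O(n^2)$ time.
\qed

\paragraph{Proof of Lemma~\ref{lem:clusters}.}
Take the model of Lemma~\ref{lem:normal}.
A shift changes $c(a,b)-c(a,s)-c(t,b)$ and $-c(t,s)$ by the same constant, so we may assume $c=h_\cL+\nu$.
The selected pockets are marked.
Infinite pairs lie in clusters and connect each hard cluster.
It remains to show that Step 2-2 marks only subsets of clusters, and that it marks every Z-block other than the selected pockets.

Fix an edge $\{i,j\}$ that is not skipped, and any $t\in D_i$ and $s\in D_j$.
We consider only values of $D_i\cup D_j$, and only clusters meeting both domains.
Each of these clusters is hard or is a Z-block containing neither domain.
Put $\beta:=\alpha+h_\cL(t,s)$, so that $\beta>-\nu(t,s)$, and put
\[
\eta(a,b):=\sum_{S\in\cL}w_S(1_S(a)-1_S(t))(1_S(b)-1_S(s)).
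\]
The inequality defining $\Gamma:=\Gamma^{ts}_\alpha$ becomes
\begin{align}\label{eq:gamma}
\eta(a,b)+\nu(a,b)-\nu(a,s)-\nu(t,b)\ge\beta .
\end{align}
Let $\cL'$ consist of the members of $\cL$ containing neither $t$ nor $s$, and the complements of those containing both, with the same weights.
This family is laminar and splits no cluster.
Since there is no cancellation, $\max\{\eta,0\}=h_{\cL'}$.
Moreover, $\eta(a,b)\ge0$ if $a,b$ share a cluster or $t,s$ share a cluster.

\emph{Marked sets lie in clusters.}
First let $\beta>0$, and let $V$ be the union of the clusters containing $t$ or $s$.
No member of $\cL'$ meets $V$.
So an edge $(a,b)$ of $\Gamma$ meeting $V$ has $\eta(a,b)\le0$, hence $\nu(a,b)>0$, and lies in a cluster.
Outside $V$ we have $\nu(a,s)=\nu(t,b)=0$, and therefore
\begin{align}\label{eq:outside}
\Gamma\text{ coincides with }G_\beta(h_{\cL'}+\nu)\text{ on }(D_i\cup D_j)\setminus V.
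\end{align}
By Lemma~\ref{lem:model}(a), applied to these values, every non-complete component lies in a cluster.

Next let $\beta\le0$.
Then $\nu(t,s)>0$, so $t,s$ share a cluster $K$, and $\eta\ge0$.
For $b\in D_j\setminus K$, the left side of~\eqref{eq:gamma} is nonnegative if $a\notin K$, and equals $-\nu(a,s)$ if $a\in K$.
Thus all values of $D_j\setminus K$ have the same neighbours, and these include $D_i\setminus K$.
If $K$ is hard, then no edge meets $K$, and there is no non-complete component.
If $K$ is a Z-block, then $D_j\setminus K\neq\emptyset$, and a component not contained in $K$ contains all of $D_j\setminus K$.
To be non-complete it must also meet $K_j$.
As $K_j$ lies in one class of $\cY_{ji}$ and there are at least two classes, such a component meets two classes and is not marked.

\emph{Z-blocks are marked.}
Let $B\subseteq D_i\cup D_j$ be a Z-block that is not a selected pocket, with $i,j$ named as in Step 2.
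By Lemma~\ref{lem:normal}, (Z1), and (Z2), the edge $\{i,j\}$ exists and is not skipped.
Let $Y\in\cY_{ji}$ be the class containing $B_j$, and choose $s\in\{s_1,s_2\}\setminus Y$.

We show that the values of $D_i$ are not all twins off $Y$.
Suppose they are.
Then $i$ is a leaf by (Z2).
By (Z1), $D_j\setminus Y$ lies in one class $C$ of twins on $D_i$, and $c$ is finite on $D_i\times C$.
For $b\in B_j$ take $a\in B_i$ with $\nu(a,b)>0$, and take $a'\in D_i\setminus B$.
Since $a,b$ share a cluster and $\nu(a,s)=\nu(a',b)=0$, we have $\Delta_c(a,a';b,s)\ge\nu(a,b)>0$.
So $b\notin C$.
Hence $B_j\subseteq D_j\setminus C\subseteq Y$, and $D_i\cup(D_j\setminus C)$ is a pocket of $i$.
This is a contradiction, since the edge is not skipped.

It follows that $I$ contains some $t\notin B$.
Indeed, if $t_1,t_2\in B$, then they are twins off $Y$, so $W$ meets $Y$.
The value added to $I$ for $Y$ then exists, and it lies outside $B$ by (Z1).

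For these $t$ and $s$, the block $B$ is disjoint from $V$.
The table $h_{\cL'}$ has a constant value $\beta_0\ge0$ on the pairs of $B$, and is at most $\beta_0$ on pairs with exactly one value in $B$.
Let $\beta$ be $\beta_0$ plus the least positive entry of $\nu$ on $B$.
By~\eqref{eq:outside}, $B$ is a non-complete component of $\Gamma$.
It meets only the class $Y$, so it is marked.
\qed

\paragraph{Proof of Lemma~\ref{lem:peel}.}
(Step 3).
During this step each cluster meets each domain at most once.
Let $\iota$ be the table that is $+\infty$ on cluster pairs and $0$ elsewhere.
We maintain a subfamily $\cR\subseteq\cL$, initially $\cL$, with $\rho\simeq h_\cR+\iota$.
We show that each round of Steps 3-1 to 3-3 removes from $\cR$ a nonempty collection of sets equivalent to $F$, whose total weight is the weight given to $F$.

Define a matrix $M$ with a column for each value not used by $x$.
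For $S\in\cR\cup\cK$ it has a row with entries $M_{Su}:=1_S(u)-1_S(x_k)$ for $u\in D_k$.
For each domain $D_k$ it also has the row $1_{D_k}$.
Take the tree of the laminar family $\cR\cup\cK$, directed away from an added root, and place each value at the smallest set containing it, or at the root if there is none.
For each $k$, attach a pendant arc entering the position of $x_k$.
Column $u\in D_k$ is the path from the tail of this arc to the position of $u$.
So $M$ is a network matrix, and hence totally unimodular.

Give the rows of $\cR$ their weights, and give all other rows weight $+\infty$.
The infinite entries of each $\rho_{kl}$ form a matching, so $Q$ is well defined with values in $\R\cup\{\pm\infty\}$.
By~\eqref{eq:delta},
\[
Q(u,v)=\sum_e w_eM_{eu}M_{ev}.
\]
All nonzero terms have the same sign, since otherwise $M$ has a $2\times2$ minor equal to $\pm2$.
Thus $|Q(u,v)|$ is the total weight of the set $H(u,v)$ of rows that are nonzero in both columns.

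We claim that, throughout Step 3-2, $H(p,q)$ is nonempty and has finite weight, and each of its rows agrees with $\sigma$ or with $-\sigma$ on the processed columns.
This is true after Step 3-1.
Let $u$ be the next column, and let $H_3\subseteq H(p,q)$ be the set of rows nonzero on all of $p,q,u$.
If a row of $H_3$ is scaled to agree with $\sigma$ on $p,q$, its entry at $u$ is the sign of both $\sigma(p)Q(p,u)$ and $\sigma(q)Q(q,u)$.
So if the test fails, then $H_3=\emptyset$, and $\sigma(u)=0$ preserves the claim.

If the test succeeds, multiply the three columns by their signs $\sigma$.
All three values of $Q$ become positive, so on these columns the nonzero entries of each row have one sign.
The patterns $(1,1,0)$, $(1,0,1)$, $(0,1,1)$ cannot all occur up to sign, because their determinant is $\pm2$; this is the usual argument for balanced matrices~\cite{Ber}.
Hence one of $H(p,q)$, $H(p,u)$, $H(q,u)$ equals $H_3$, which is therefore nonempty.
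All three contain $H_3$, and $H_3$ has finite weight, so any of them with least weight equals $H_3$.
This proves the claim.

At the end of the round, the rows of $H(p,q)$ belong to $\cR$ and equal $\pm\sigma$.
So $F$ exists and is equivalent to each of them, and we remove them from $\cR$.
This proves the first two assertions of the lemma.

Now let $S$ remain in $\cR$ after Step 3.
Since there is no cancellation, its term in~\eqref{eq:delta} vanishes on every scanned square.
We claim that, for all $i\ne j$,
\begin{align}\label{eq:invisible}
(D_i\cap S)\times(D_j\cap S)\ \text{ or }\ (D_i\setminus S)\times(D_j\setminus S)\ \text{ contains only cluster pairs.}
\end{align}
Otherwise take a non-cluster pair from each product.
As $S$ splits no cluster, the four values form a square without cluster pairs on which the term of $S$ is nonzero.
Suppose that neither of its values in $D_i$ is among the first three.
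One of the first three shares a cluster with neither of its values in $D_j$.
Substitute it for the value in $D_i$ on the same side of $S$.
Doing the same for $D_j$ and reordering gives a scanned square with a nonzero term, a contradiction.

Statement~\eqref{eq:invisible} and the equivalences above remain true when the omitted values are restored.
A set is equivalent to its complement.
So~\eqref{eq:invisible} shows that $h_\cR$ has a nonnegative shift supported on cluster pairs.
The same therefore holds for $c-h_\cF\simeq h_\cR+\nu$.

(Step 4).
Let $F\in\cF$ be equivalent to $S\in\cL$.
Consider the functions $\psi$ on $U$ that are constant on each cluster and for which $\psi-1_F$ is constant on each domain.
One of $1_S$ and $1-1_S$ is such a function, and any two such functions differ by a constant on each part of $\Pi$.
A graph search finds one in $O(n)$ time, and subtracting its minimum on each part gives $1_{F'}$.
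Hence $F'$ exists and is $\Pi$-equivalent to $S$, so Lemma~\ref{lem:lam}(b) applies.
Every cluster and every domain lies in one part.
Thus $\widehat\cL$ splits no cluster, and $h_{\widehat\cL}\simeq h_\cF$.

(Step 5).
We have shown that $\widehat\nu$ exists.
It is infinite exactly where $c$ is, and in particular on every hard cluster of the given model.
So the output is a model.
\qed

\paragraph{Proof of Theorem~\ref{thm:main}.}
The output is checked, so by Lemma~\ref{lem:model}(a) it gives the required shift, and for (i) the completion.
Conversely, suppose that the required shift exists.
For (i), there is a model with only hard clusters.
These are the components of the graph of infinite pairs, which Step 2 finds.
For (ii), a model restricts to each instance produced in Step 1, and Lemma~\ref{lem:clusters} applies to the reduced ones.
In both cases Lemma~\ref{lem:peel} shows that the algorithm succeeds.
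It remains to bound the running time on these inputs and to prove (iii).

(Steps 1 and 2).
Subtract from each row of $c_{jk}$ its first finite entry, if any, and sort the rows.
This finds the classes of twins on $D_k$ in $O(|D_j||D_k|\log n)$ time.
For each $j$, compute the common refinements of these partitions of $D_j$ over all prefixes and all suffixes of the list of variables.
Each $\cY_{ji}$ is the common refinement for one prefix and one suffix.
Pockets are then found by counting, for each class $C$ of twins on $D_i$, the classes of $\cY_{ji}$ not contained in $C$.

In Step 2-2 there are at most eight choices of $(t,s)$.
For each, insert the edges in decreasing order of their thresholds.
Maintain the components, their numbers of edges and of vertices on each side, and whether they meet only one class.
Only the maximal marked components need to be listed.
This takes $O(|D_i||D_j|\log n)$ time, so the two steps take $O(n^2\log n)$ time in total.

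(Step 3).
There are $O(n^2)$ scanned squares and at most $2n$ rounds, each using $O(n)$ values of $Q$.
So we need $O(n^2)$ evaluations of $\Delta_\rho=\Delta_c-\Delta_{h_\cF}$.
By Lemma~\ref{lem:peel}, every sublist of $\cF$ is laminarizable with respect to the domains.
Following Bentley--Saxe~\cite{BS}, we keep $\cF$ in batches whose sizes are distinct powers of two, merge batches of equal size, and preprocess each new batch by Lemma~\ref{lem:lam}(a).
An evaluation then takes $O(\log n)$ time.
The total preprocessing time is
\[
\sum_{2^l\le2n}O\bigl((n/2^l)(2^ln+n\log n)\bigr)=O(n^2\log n).
\]

(Steps 4 and 5).
Step 4 takes $O(n^2)$ time, and so does tabulating $h_{\widehat\cL}$ from its tree.
Step 5 asks, for each $i<j$, for a solution of
\[
\pi_{ij}(a)+\pi_{ji}(b)\le c(a,b)-h_{\widehat\cL}(a,b)\qquad(a\in D_i,\ b\in D_j),
\]
with equality on non-cluster pairs.
The graph of non-cluster pairs in $D_i\times D_j$ has at most two components with edges.
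Indeed, if edges $a_1b_1,a_2b_2,a_3b_3$ lay in different components, then $a_1b_2$, $a_3b_2$, $a_3b_1$ would be cluster pairs, and so would $a_1b_1$.
The equations leave one free parameter per component.
The inequalities between two components confine the difference of their parameters to an interval.
Isolated vertices are then given sufficiently small values.
This takes $O(|D_i||D_j|)$ time.
The final check takes $O(n^2)$ time, which proves (i) and (ii).

(Minimization).
Here we follow Cooper--\v{Z}ivn\'y~\cite{CZ11}.
Apply the shift, so that $c=h_\cL+\nu$ for the model found, and add constants to make the unary costs nonnegative.
For a soft cluster $K\subseteq D_i\cup D_j$, replace $K_i$ by a single value of unary cost $m_i:=\min_{a\in K_i}c_i(a)$, and do the same for $K_j$.
Let $\nu$ on the new pair be
\[
w_K:=\min_{a\in K_i,\,b\in K_j}\bigl(c_i(a)+c_j(b)+\nu(a,b)\bigr)-m_i-m_j\ \ge0 .
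\]
The choice of values inside $K$ affects only their unary costs and the term $\nu$ between them.
So the minimum of $f$ is unchanged, and a minimizer can be lifted back.
Put $w_K:=+\infty$ for hard clusters.
Viewing $x$ as a subset of $U$, the objective is now
\[
\sum_ic_i(x_i)+\sum_{S\in\cL\cup\cK}w_S\binom{|x\cap S|}{2},
\]
where $\cL\cup\cK$ is laminar and repeated sets are counted separately.

Take the tree of this family, directed towards an added root.
A flow of $z$ units on the arc leaving $S$ costs $w_S\binom z2$.
For each variable $i$ add a node of supply one.
For each $a\in D_i$, join this node by an arc of cost $c_i(a)$ to the smallest set containing $a$, or to the root if there is none.
Integral flows to the root correspond to assignments of the same cost.
The network has $O(n)$ arcs, with convex nondecreasing costs.
Hence $r$ shortest path computations with potentials find an optimal flow, or show that $f\equiv+\infty$~\cite[Chapter 14]{AMO}.
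This takes $O(n^2+nr\log n)$ time in all, which proves (iii).
\qed

\end{document}
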